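# POSITIVITY WITHOUT REVERSIBILITY AND OPTIMAL CONVERGENCE RATES FOR GEOMETRICALLY ERGODIC MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

We determine how much of Baxendale's convergence rate for reversible positive Markov chains survives when reversibility is removed. The chains satisfy a one-step minorization condition and a drift condition with rate $\lambda$, and "positive" means that $\langle Pf,f\rangle\ge0$ for real $f$. When the other constants are fixed and nondegenerate, the best possible rate $\rho^*$ satisfies
$$1-\rho^*\sim 4\pi^2(1-\lambda)^2/\log^2(1-\lambda)\qquad\text{as }\lambda\to1.$$
This lies strictly between the linear order known for reversible chains and the cubic order known for general chains. We also give a computable rate of this optimal order. It needs no aperiodicity condition, and its gap is asymptotic to the reversible one as the minorization constant tends to zero. The proofs use a sharp bound on the numerical range of a positive Markov operator and a new quantitative form of Kendall's renewal theorem.

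**1. Introduction.** Consider a Markov chain $\{X_n:n\ge0\}$ with transition kernel $P$ on a measurable space $(S,\mathcal B)$. Computable bounds on its speed of convergence are commonly derived from the following hypotheses.

(A1) *Minorization condition.* For some $C\in\mathcal B$, $\varepsilon\in(0,1]$ and probability measure $\nu$, we have $P(x,\cdot)\ge\varepsilon\nu$ whenever $x\in C$.

(A2) *Drift condition.* For some measurable $V:S\to[1,\infty)$, $\lambda\in(0,1)$ and $K<\infty$, we have $PV\le\lambda V$ off $C$ and $PV\le K$ on $C$.

(A3) *Strong aperiodicity condition.* $\varepsilon\nu(C)\ge\beta>0$.

Under (A1) and (A2) there is a unique stationary probability measure $\pi$. One looks for estimates
$$\sup_{|g|\le V}|P^ng(x)-\pi(g)|\le MV(x)\gamma^n,\qquad x\in S,\ n\ge0. \tag{1}$$
Let $\rho_V$ be the infimum of the $\gamma>0$ for which (1) holds with some finite $M$. Throughout, we write $\delta=\log\lambda^{-1}$.

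Baxendale [2], building on Meyn and Tweedie [7], bounded $\rho_V$ explicitly under (A1)–(A3). As $\lambda\to1$, his general lower bound on $1-\rho_V$ has order $\delta^3$, and he showed by a renewal example that the exponent 3 cannot be lowered. For chains that are both reversible and positive he obtained the much better bound $\rho_V\le R_0^{-1}$. Here $R_0$ is recalled in Section 2, and $1-R_0^{-1}$ has order $\delta$.

The positivity hypothesis in [2] makes sense without reversibility, but there it is used only through the spectral theorem. We ask what it yields by itself. We also allow a weaker version, indexed by $a\in[0,1)$.

(A4) *Positivity condition.* $\int fPf\,d\pi\ge-a\int f^2\,d\pi$ for all real $f\in L^2(\pi)$.

The chain is *positive* if this holds with $a=0$. Every chain satisfies the inequality with $a=1$. Condition (A4) involves only the symmetrized operator $(P+P^*)/2$, and it does not require any holding probability.

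THEOREM 1.1. *Assume* (A1), (A2) *and* (A4) *with $a<1/2$. Then* (1) *holds whenever $\rho<\gamma<1$, with the explicit $\rho<1$ and $M$ of Section* 2. *If $a,\lambda,K$ are fixed and $\varepsilon\to0$, then $1-\rho\sim1-R_0^{-1}$.*

So, for weak minorization, positivity alone asymptotically recovers the reversible rate. Condition (A3) is not needed. The threshold $1/2$ is exact, since the deterministic rotation of three points satisfies (A1), (A2) and (A4) with $a=1/2$.

For weak drift, the reversible rate is out of reach. Let $\rho^*$ be the supremum of $\rho_V$ over all chains satisfying (A1)–(A4) with given constants. No bound that uses only these constants can be smaller than $\rho^*$.

THEOREM 1.2. *Let $0\le a<1/2$, $1/2\le\lambda<1$, $K\ge2$ and $0<\beta\le\min(\varepsilon,2/3)$. Put*
$$\Delta=\min\Big\{1-R_0^{-1},\ \frac{\delta^2}{\log^2(K/\delta)}\Big\}.$$
*Then the rate $\rho$ of Theorem* 1.1 *satisfies*
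$$B_1\Delta\le1-\rho\le1-\rho^*\le B_2\Delta,$$
*where $B_1>0$ depends only on $a$, and $B_2$ is an absolute constant.*

Our main result gives the exact asymptotics, for every $a<1$. Define
$$v(a)=\inf\{\operatorname{Var}\xi:\ \mathbf E\xi=1,\ \mathbf E\cos(u\xi)\ge-a\text{ for all }u\in\mathbf R\}, \tag{2}$$
the infimum being over real random variables. Lemma 3.2 shows that $v(a)>0$ and $v(0)=1/2$.

THEOREM 1.3. *Fix $0\le a<1$, $K>1$ and $0<\beta\le\varepsilon\le1$ with $\beta<1$. As $\lambda\to1$,*
$$1-\rho^*\sim8\pi^2v(a)\,\frac{(1-\lambda)^2}{\log^2(1-\lambda)}.$$
*For positive chains the constant is $4\pi^2$.*

In particular, Theorem 1.3 of [2] is false if reversibility is omitted. On the other hand, the cubic order disappears as soon as the spectrum of $(P+P^*)/2$ is kept a fixed distance from $-1$. The constant does not depend on $K$, $\varepsilon$ or $\beta$. For $a<1/2$ the formula in Section 2 has the correct order, but it does not attain this constant.

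The extremal chains explain the answer. They travel around a loop of length $T$ at unit mean speed. Positivity forces a variance of at least about $T/2$ in the time for one lap, which gives a gap of about $\pi^2/T^2$. If the chain waits in $C$ for about $h$ steps per lap, the drift condition permits $T\approx\delta^{-1}\log h$. The wait adds negligible variance while $h^2\ll T$, and this leads to $T\approx(2\delta)^{-1}\log\delta^{-1}$.

To show that no chain is slower, we locate the solutions of $b(z)=1$, where $b$ is the generating function of the regeneration time. Section 3 replaces the spectral theorem by a description of the numerical range of $P$. Section 4 uses the drift condition to exclude solutions of small argument. Theorem 1.1 is proved in Section 5, the extremal chains are built in Section 6, and Theorems 1.2 and 1.3 are proved in Section 7. Section 8 discusses earlier work.

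**2. Formulas for $\rho$ and $M$.** If $\varepsilon<1$, let
$$\alpha=1+\frac1\delta\log\frac{K-\varepsilon}{1-\varepsilon},\qquad R_0=\min\big(\lambda^{-1},(1-\varepsilon)^{-1/\alpha}\big).$$
If $\varepsilon=1$, let $\alpha=1$ and $R_0=\lambda^{-1}$. (In [2], $\varepsilon$ and $\alpha$ are called $\tilde\beta$ and $\alpha_1$.) Put
$$J=\frac{\pi^2+4}{\pi^2-4}\quad\text{if }a=0,\qquad J=\frac{169}{(1-2a)^2}\quad\text{if }0<a<\frac12.$$
For $1<r<R_0$ define
$$\kappa(r)=\frac{1-(1-\varepsilon)r^\alpha}{\varepsilon r},\qquad \chi(r)=1+\frac1\delta\log\frac{K-\lambda}{1-r\lambda},$$
$$N(r)=\frac{r^{\chi(r)}-1}{r-1},\qquad \Theta(r)=\sqrt{J(1-r^{-2})}+1-r^{-1}.$$

Since $K\ge1$, we have $\alpha\ge1$ and $\chi\ge1$. Thus $\kappa$ is positive and decreases from 1, $N$ increases, and $\Theta N$ increases from 0. As $r\to R_0$, either $\kappa\to0$ or $N\to\infty$. Hence exactly one $R_*\in(1,R_0)$ satisfies
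$$\Theta(R_*)N(R_*)=\kappa(R_*). \tag{3}$$
We take $\rho=1/R_*$ and, for $\rho<\gamma<1$,
$$M=\frac{\gamma}{\gamma-\lambda}\Big(1+L+\frac{2L^2}{(1-\gamma)(\gamma-\rho)}\Big),\qquad L=\frac{K}{\varepsilon\,\kappa(1/\gamma)}.$$

**3. The numerical range.** In this section $P$ is any Markov kernel with a stationary probability measure $\pi$. Its numerical range on the complex space $L^2(\pi)$ is
$$W(P)=\{\langle Pf,f\rangle:\|f\|=1\}.$$
Splitting $f$ into real and imaginary parts shows that (A4) is equivalent to $\Re w\ge-a$ for all $w\in W(P)$.

For a measure $\sigma$ on $\mathbf R/2\pi\mathbf Z$, write $\hat\sigma(k)=\int e^{ikx}\sigma(dx)$. Let
$$\Omega_a=\{\hat\sigma(1):\ \sigma\text{ is a probability measure and }\Re\hat\sigma(k)\ge-a\text{ for all }k\ge1\}.$$
This set is compact, convex and invariant under conjugation, and it contains 0.

LEMMA 3.1. *Condition* (A4) *implies $W(P)\subset\Omega_a$. Conversely, each point of $\Omega_a$ is an eigenvalue of some Markov operator satisfying* (A4).

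PROOF. Let $f=|f|e^{i\phi}$ have norm 1, and put $f_k=|f|e^{ik\phi}$. Define a measure on $\mathbf R/2\pi\mathbf Z$ by
$$\sigma(A)=\mathbf E^\pi\big[\,|f(X_0)f(X_1)|\,;\ \phi(X_1)-\phi(X_0)\in A\big].$$
Then $\hat\sigma(k)=\langle Pf_k,f_k\rangle\in W(P)$ for every $k$, and the mass of $\sigma$ is at most 1. Adding a multiple of the uniform measure makes the mass equal to 1 without changing $\hat\sigma(k)$ for $k\ne0$. So $\langle Pf,f\rangle\in\Omega_a$.

For the converse, take the random walk on the circle with step law $\sigma$. The characters form an orthonormal basis of eigenfunctions, with eigenvalues $\hat\sigma(k)$. $\square$

THEOREM 3.1. (i) *If $0\le a<1/2$, then*
$$|1-w|^2\le J(1-|w|^2)\qquad\text{for all }w\in\Omega_a. \tag{4}$$
*For $a=0$ the constant $J=(\pi^2+4)/(\pi^2-4)$ is best possible.*

(ii) *Let $0\le a<1$. If $w_j=|w_j|e^{i\theta_j}\in\Omega_a$ and $0\ne\theta_j\to0$, then*
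$$\liminf_{j\to\infty}\frac{1-|w_j|}{\theta_j^2}\ge\frac{v(a)}2.$$

For $a=0$, (4) describes the disc $\mathcal D=\{w:|w-\eta|\le1-\eta\}$, where $\eta=\frac12-\frac2{\pi^2}=0.297\ldots$. Thus every positive chain obeys the spectral restriction that a holding probability $\eta$ would impose.

PROOF. (i) Suppose first that $a=0$, and let $w=\hat\sigma(1)\in\Omega_0$. For an integer $n\ge2$ and $\psi=\pi/n$, expansion in a Fourier series gives
$$\cos(x-\psi)\le\max_{j\in\mathbf Z}\cos\big(x-(2j+1)\psi\big)=\frac{\sin\psi}{\psi}\Big(1-2\sum_{k\ge1}\frac{\cos knx}{k^2n^2-1}\Big).$$
Integrating against $\sigma$, we obtain
$$\Re(e^{-i\psi}w)\le\frac{\sin\psi}\psi\qquad\text{for }\psi=\pi/2,\ \pi/3,\ \pi/4,\ldots. \tag{5}$$

By symmetry it suffices to show, for each $\psi\in(0,\pi]$, that $\Re(e^{-i\psi}w)\le1-\eta+\eta\cos\psi$. The right-hand side is the maximum of this linear functional on $\mathcal D$. If $\psi\in[\psi',\psi'']$ and $\psi''-\psi'<\pi$, then $e^{-i\psi}$ is a nonnegative combination of $e^{-i\psi'}$ and $e^{-i\psi''}$. The coefficients sum to at most $\sec((\psi''-\psi')/2)$.

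For $\psi\in[\pi/2,\pi]$, use $\Re w\ge0$ and (5) at $\pi/2$. They bound the functional by its value at $2i/\pi$, which is a point of $\mathcal D$.

For $\psi\in[\pi/3,\pi/2]$, use (5) at the two endpoints. They bound the functional by its value at $(\sqrt3+2i)/\pi$. This point is in $\mathcal D$ because $\sqrt3/\pi<2\eta$.

Now let $\psi\in[\pi/(n+1),\pi/n]$ with $n\ge3$. The Cusa–Huygens inequality states that $(\sin x)/x\le(2+\cos x)/3$ on $(0,\pi/2)$. With (5), it gives $\Re(e^{-ix}(w-\frac13))\le\frac23$ at both endpoints $x$. The interval has half-length at most $\psi/6$, so
$$\Re(e^{-i\psi}w)\le\tfrac13\cos\psi+\tfrac23\sec(\psi/6).$$
This suffices, because for $\psi\le\pi/3$,
$$\tfrac23\big(\sec(\psi/6)-1\big)\le0.01\,\psi^2\le0.035\cdot0.45\,\psi^2\le(\tfrac13-\eta)(1-\cos\psi).$$

The uniform law on $[0,\pi]$ has $\Re\hat\sigma(k)=0$ for $k\ge1$ and $\hat\sigma(1)=2i/\pi$. It gives equality in (4), so $J$ is best possible.

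Suppose next that $0<a<1/2$. Write $w=\hat\sigma(1)=|w|e^{i\theta}$, where we may take $0\le\theta\le\pi$. We have
$$\int|e^{ix}-e^{i\theta}|^2\sigma(dx)=2(1-|w|),\qquad|e^{ikx}-e^{ik\theta}|\le k|e^{ix}-e^{i\theta}|.$$
Hence $|\hat\sigma(k)-e^{ik\theta}|\le k\sqrt{2(1-|w|)}$. If $\theta>0$, choose $k$ with $2\pi/3\le k\theta\le4\pi/3$. Taking real parts gives
$$\frac12-a\le\frac{4\pi}{3\theta}\sqrt{2(1-|w|)}.$$
Thus $\theta\le12\sqrt{1-|w|}/(1-2a)$. Since $|1-w|\le\theta+1-|w|$, (4) follows.

(ii) We may assume that $\theta_j>0$ and that the ratio converges to a finite limit $A$. Let $\sigma_j$ represent $w_j$ as in the definition of $\Omega_a$. Choose $Y_j$ so that $|\theta_jY_j|\le\pi$ and $\theta_j(1+Y_j)$ has law $\sigma_j$ modulo $2\pi$. Then
$$\mathbf E(1-\cos\theta_jY_j)=1-|w_j|,\qquad\mathbf E\sin\theta_jY_j=0.$$
Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, the $Y_j$ are bounded in $L^2$. Along a subsequence they converge in law to some $Y$. Fatou's lemma gives $\mathbf EY^2\le2A$, and uniform integrability of $\theta_j^{-1}\sin\theta_jY_j$ gives $\mathbf EY=0$.

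For $u>0$, let $j\to\infty$ in the inequality $\Re\hat\sigma_j(\lceil u/\theta_j\rceil)\ge-a$. This gives $\mathbf E\cos(u(1+Y))\ge-a$. So $1+Y$ is admissible in (2), and $v(a)\le2A$. $\square$

LEMMA 3.2. *We have $v(a)\ge2(1-a)/\pi^2$ and $v(0)=1/2$. The infimum* (2) *is unchanged if $\xi$ is required to be bounded and nonnegative.*

PROOF. For admissible $\xi$,
$$-a\le\mathbf E\cos\pi\xi=-\mathbf E\cos\pi(\xi-1)\le-1+\tfrac12\pi^2\operatorname{Var}\xi,$$
which proves the first assertion. Next, for all real $x$,
$$|x|-x^2\le\frac16-\sum_{k\ge1}\frac{\cos2\pi kx}{\pi^2k^2}.$$
Indeed, the two sides agree on $[-1,1]$, and the right-hand side is periodic and nonnegative. If $a=0$, put $x=\xi/3$ and take expectations to get $\mathbf E\xi^2\ge3/2$. Equality holds for the density
$$\tfrac29(3-x),\qquad0\le x\le3, \tag{6}$$
which has mean 1 and $\mathbf E\cos u\xi=[\sin(3u/2)/(3u/2)]^2\ge0$.

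Finally, replacing $\xi$ by $|\xi|\mathbb 1_{|\xi|\le n}$ does not decrease $\mathbf E\cos u\xi$. After division by its mean, this variable is admissible. As $n\to\infty$ its variance tends to $\mathbf E\xi^2/(\mathbf E|\xi|)^2-1\le\operatorname{Var}\xi$. $\square$

**4. Kendall's theorem.** Assume (A1) and (A2) throughout this section. Let
$$Q(x,\cdot)=P(x,\cdot)-\varepsilon\mathbb 1_C(x)\nu$$
be the kernel of the chain killed at regeneration, and put
$$b_n=\varepsilon\,\nu Q^{n-1}\mathbb 1_C\quad(n\ge1),\qquad c_n=\nu Q^n1,\quad m_n=\nu Q^nV\quad(n\ge0).$$
Write $b(z)$, $c(z)$ and $m(z)$ for the generating functions. Since $c_0=1$ and $c_{n-1}-c_n=b_n$,
$$1-b(z)=(1-z)c(z). \tag{7}$$

The next two propositions are variants of the regeneration estimates in [2] and [9]. They are proved in the Appendix.

PROPOSITION 4.1. *Let $1<r<R_0$, $U=V^{(\log r)/\delta}$ and $L=K/(\varepsilon\kappa(r))$.*

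(i) $U-rQU\ge\varepsilon r\kappa(r)\mathbb 1_C$.

(ii) *We have $c_n\le(K/\varepsilon)R_0^{-n}$, $b(1)=1$ and $b(r)\le L$. The unique stationary probability measure is $\pi=c(1)^{-1}\sum_{n\ge0}\nu Q^n$.*

(iii) $c_n\le m_n\le(K/\varepsilon)\big(\lambda^n+\sum_{j=1}^n\lambda^{n-j}b_j\big)$.

(iv) $\displaystyle m(r)\le\frac{(K-\lambda)b(r)}{\varepsilon(1-r\lambda)}\le\lambda^{-\chi(r)}c(r)$.

PROPOSITION 4.2. *With $r$ and $L$ as above, suppose that $z=1$ is the only solution of $b(z)=1$ in $|z|\le r$. Then* (1) *holds with $\gamma=1/r$ and*
$$M=\frac1{1-r\lambda}\Big(1+L+L^2\max_{|z|=r}|1-b(z)|^{-1}\Big).$$

For aperiodic $\{b_n\}$, Kendall's theorem [6] says that some such $r$ exists. We make this quantitative by two complementary estimates. The first is effective near the positive real axis, and needs neither (A3) nor (A4).

THEOREM 4.1. *For $1<r<R_0$ and real $\theta$,*
$$|1-b(re^{i\theta})|\ge\frac{b(r)-1}{2}\Big(\kappa(r)-|1-e^{i\theta}|\,N(r)\Big).$$

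PROOF. Put $z=re^{i\theta}$, $\kappa=\kappa(r)$ and $w_n=r^n\nu Q^nU$. Proposition 4.1(i) gives
$$w_{n-1}-w_n\ge\kappa\,b_nr^n.$$
The measure $\sum r^n\nu Q^n$ has mass $c(r)$, and the exponent $(\log r)/\delta$ lies in $(0,1)$. So Jensen's inequality and Proposition 4.1(iv) give $\sum w_n\le r^{\chi(r)}c(r)$. Since $w_n\ge c_nr^n$, it follows that
$$\Big|\sum_{n\ge0}w_ne^{in\theta}-c(z)\Big|\le(r^{\chi(r)}-1)c(r)=N(r)(b(r)-1). \tag{8}$$

Summation by parts yields
$$\begin{aligned}
\Re\Big[(1-e^{i\theta})\sum_{n\ge0}w_ne^{in\theta}\Big]&=\sum_{n\ge1}(w_{n-1}-w_n)(1-\cos n\theta)\\
&\ge\kappa\,\big(b(r)-\Re b(z)\big)\\
&\ge\kappa\,(b(r)-1)-|1-b(z)|,
\end{aligned}$$
where we used $\kappa\le1$. By (7), (8) and the inequality $|1-e^{i\theta}|\le|1-z|$, the left-hand side is at most
$$|1-b(z)|+|1-e^{i\theta}|\,N(r)(b(r)-1).$$
Rearranging completes the proof. $\square$

THEOREM 4.2. *Assume also* (A4). *If $0<|z|<R_0$ and $1/z\notin\Omega_a$, then $b(z)\ne1$ and*
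$$|1-b(z)|^{-1}\le1+\frac1{\operatorname{dist}(1/z,\Omega_a)}.$$

PROOF. By Proposition 4.1(ii), $\pi(C)>0$ and $\pi\ge\varepsilon\pi(C)\nu$. Hence $g=d\nu/d\pi$ exists, and $\|\mathbb 1_C\|\,\|g\|\le\varepsilon^{-1/2}$. For $|z|<1$ the renewal equation, which is (14) in the Appendix, reads
$$(1-b(z))\Big(1+\varepsilon\big\langle z(I-zP)^{-1}\mathbb 1_C,g\big\rangle\Big)=1. \tag{9}$$

At any point outside the closure of the numerical range, the resolvent of a bounded operator exists. Its norm is at most the reciprocal of the distance to that range. By Lemma 3.1, the left-hand side of (9) is therefore holomorphic on
$$\{0\}\cup\{z:\ 0<|z|<R_0,\ 1/z\notin\Omega_a\}.$$
This open set is star-shaped, because $\Omega_a$ is convex and contains 0. So (9) holds on all of it, and the resolvent bound gives the result. $\square$

**5. Proof of Theorem 1.1.** If $0<|z|\le1$ and $z\ne1$, then $1/z\notin\Omega_a$ by (4). So $b(z)\ne1$ by Theorem 4.2. Now let $z=re^{i\theta}$ with $1<r<R_*$, and put $\gamma=1/r$. We claim that
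$$|1-b(z)|\ge\tfrac12(1-\gamma)(\gamma-\rho). \tag{10}$$

*Small arguments.* Suppose $|1-e^{i\theta}|\le\Theta(R_*)$. By Theorem 4.1, (3) and the monotonicity of $N$,
$$|1-b(z)|\ge\tfrac12(b(r)-1)(\kappa(r)-\kappa(R_*)).$$
Here $b(r)-1\ge r-1\ge1-\gamma$. Also $\varepsilon\kappa(r)=r^{-1}-(1-\varepsilon)r^{\alpha-1}$, so $\kappa(r)-\kappa(R_*)\ge\gamma-\rho$. This gives (10).

*Large arguments.* Suppose $|1-e^{i\theta}|>\Theta(R_*)$. Then
$$|1-1/z|\ge|1-e^{i\theta}|-(1-\gamma)>\sqrt{J(1-\rho^2)}+\gamma-\rho.$$
By (4), each $w\in\Omega_a$ satisfies $|w|\le\rho$ or $|1-w|\le\sqrt{J(1-\rho^2)}$. In both cases $|w-1/z|\ge\gamma-\rho$, and (10) follows from Theorem 4.2.

Since (10) holds for every $r\in(1,R_*)$, Proposition 4.2 applies and gives the stated $M$.

Finally, let $\varepsilon\to0$. Then $\alpha$ has a finite limit, and eventually $R_0=(1-\varepsilon)^{-1/\alpha}$, so $\log R_0\sim\varepsilon/\alpha$. In particular $R_*\to1$, and (3) gives $\kappa(R_*)\to0$. This means that $(R_*/R_0)^\alpha=1-o(\varepsilon)$. Hence $\log R_*\sim\log R_0$. $\square$

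**6. Slowly converging positive chains.** Fix $d\ge3$ and a random variable $\xi$ that takes values in $[0,d]$ and is admissible in (2). For $T,h\ge d$, regard $(-h,T]$ as a circle of length $T+h$, and consider the random walk $x\mapsto x-\xi$ on it.

Collapse the arc $(-h,0]$ to a single state $o$, so that $S=\{o\}\cup(0,T]$. Define a chain on $S$ as follows.

- From $x\in(0,T]$, it takes one step of the walk.
- From $o$, it chooses a uniform point of the arc and takes one step of the walk from there.

In either case, a step that ends in the arc is recorded as $o$. The chain leaves $o$ with probability $\mathbf E\xi/h=1/h$, and it then lands in $(T-d,T]$.

PROPOSITION 6.1. *This chain satisfies* (A4). *If $T\to\infty$ and $h^2/T\to0$, then*
$$\limsup_{n\to\infty}|P^n(o,\{o\})-\pi(\{o\})|^{1/n}\ge1-\frac{2\pi^2\operatorname{Var}\xi+o(1)}{T^2}.$$

PROOF. Let $\pi$ be the image of the uniform law on the circle. Under $\mathbf P^\pi$, the pair $(X_0,X_1)$ is distributed as the image of one stationary step of the walk. So $\pi$ is stationary. If $F$ is the lift to the circle of a real $f\in L^2(\pi)$, then
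$$\langle Pf,f\rangle=\sum_{k\in\mathbf Z}|\hat F(k)|^2\,\mathbf E\cos\frac{2\pi k\xi}{T+h}\ge-a\|f\|^2.$$

Let $Y\in(T-d,T]$ be the landing point after leaving $o$. Let $S_n$ be the partial sums of independent copies of $\xi$, independent of $Y$, and put $\tau=\min\{n:S_n\ge Y\}$. The return time to $o$ has generating function
$$b_o(z)=(1-h^{-1})z+h^{-1}z\,\mathbf Ez^\tau.$$
By Hoeffding's inequality,
$$\begin{aligned}
\mathbf P(\tau>n)&\le\exp\big(-2(n-T)^2/(nd^2)\big)&&\text{for }n>T,\\
\mathbf P(\tau\le n)&\le\exp\big(-2(T-d-n)^2/(nd^2)\big)&&\text{for }1\le n<T-d.
\end{aligned}$$
Hence $\mathbf E\exp(|\tau-T|/\sqrt T)$ stays bounded as $T\to\infty$.

Write $v_\xi=\operatorname{Var}\xi$. The central limit theorem for $S_n$ shows that $(\tau-T)/\sqrt T$ is asymptotically normal with mean 0 and variance $v_\xi$. By the exponential bound, its moments also converge. Taylor's formula now gives, uniformly for complex $|\zeta|\le10/T$,
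$$\mathbf Ee^{\zeta\tau}=\exp\big(\zeta\,\mathbf E\tau+\tfrac12v_\xi T\zeta^2+o(1/T)\big).$$

The equation $b_o(e^\zeta)=1$ is equivalent to $\mathbf Ee^{\zeta\tau}=1-h(1-e^{-\zeta})$. The right-hand side equals $\exp(-h\zeta+O(h^2/T^2))$, and $h^2/T^2=o(1/T)$. So it suffices to solve
$$T'\zeta+\tfrac12v_\xi T\zeta^2+e(\zeta)-2\pi i=0, \tag{11}$$
where $T'=\mathbf E\tau+h\sim T$, and the error $e(\zeta)$ is holomorphic and uniformly $o(1/T)$.

Put $\zeta_0=2\pi i/T'+2\pi^2v_\xi/T^2$ and fix $y>0$. On the circle $|\zeta-\zeta_0|=y/T^2$, the left-hand side of (11) is $T'(\zeta-\zeta_0)+o(1/T)$. For large $T$, Rouché's theorem gives a root inside this circle. Since $y$ is arbitrary, there is $z_*\ne1$ with
$$b_o(z_*)=1,\qquad\log|z_*|=(2\pi^2v_\xi+o(1))/T^2.$$

For $|z|<1$,
$$\sum_{n\ge0}\big(P^n(o,\{o\})-\pi(\{o\})\big)z^n=\frac1{1-b_o(z)}-\frac{\pi(\{o\})}{1-z}.$$
The right-hand side is meromorphic in $|z|<e^{10/T}$ and has a pole at $z_*$. So the series has radius of convergence at most $|z_*|$. $\square$

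*Choice of constants.* Given $K>1$ and $\mathbf P(\xi=0)<\lambda<1$, let $\omega>0$ solve $\mathbf Ee^{-\omega\xi}=\lambda$. Note that $\omega\sim\delta$ as $\lambda\to1$. Take
$$h=\max(d,\delta^{-1/2}),\qquad T=\omega^{-1}\log\big((K-1)h\big)-d, \tag{12}$$
and suppose that $T\ge d$. Let $C=\{o\}$, $V(o)=1$ and $V(x)=e^{\omega(x+d)}$ on $(0,T]$.

From $x\in(0,T]$ we always have $V(X_1)\le e^{\omega(x-\xi+d)}$, so $PV(x)\le\lambda V(x)$. Also
$$PV(o)\le1+h^{-1}e^{\omega(T+d)}=K.$$
Thus (A2) holds. For $\varepsilon\nu$, choose any measure of mass $\varepsilon$ that is dominated by $P(o,\cdot)$ and gives $o$ the mass $\min(\varepsilon,1-1/h)$. Then (A1) holds, and (A3) holds whenever $\beta\le\min(\varepsilon,1-1/h)$.

**7. Proof of Theorems 1.2 and 1.3.**

7.1. *The order of the rate.* We prove Theorem 1.2. Put $t=\delta^{-1}\log(K/\delta)$. The assumptions give $\delta\le\log2$ and $t\ge1/\delta\ge1$.

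For the first inequality, let $r=e^s$, where $s=k\min(\log R_0,t^{-2})$ and $0<k\le1/4$. Then $s\le\delta/4$, so $1-r\lambda\ge\delta/2$ and $\chi(r)\le3t$. Consequently
$$N(r)\le\chi(r)r^{\chi(r)}\le3te^{3k},\qquad\Theta(r)\le\sqrt{2Js}+s\le(\sqrt{2Jk}+k)/t.$$
The function $r\kappa(r)$ is concave in $\log r$. It equals 1 at $r=1$ and is nonnegative at $R_0$. Hence $\kappa(r)\ge(1-k)e^{-k}$.

For a sufficiently small $k$ depending only on $J$, we therefore have $\Theta(r)N(r)<\kappa(r)$. Thus $R_*>r$, and $1-\rho\ge s/2\ge k\Delta/2$. The second inequality, $\rho^*\le\rho$, is Theorem 1.1.

For the third inequality we treat the two terms of $\Delta$ separately. Qin and Hobert ([8], Theorem 5) consider reversible positive chains satisfying (A1) and (A2) with $\nu(C)=1$. They show that the supremum of the total variation rates of such chains is at least
$$\max\big(\lambda,(1-\varepsilon)^{1/\lfloor\alpha\rfloor}\big).$$
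The total variation rate is at most $\rho_V$, and $\lfloor\alpha\rfloor\ge\alpha/2$. So $\rho^*\ge R_0^{-2}$, and $1-\rho^*\le2(1-R_0^{-1})$.

For the other term, use Section 6 with the density (6), $d=3$ and the constants (12). The ratio $\omega/\delta$ is bounded for $1/2\le\lambda<1$, and
$$(K-1)h\ge\max(K,\delta^{-1/2})\ge(K/\delta)^{1/3}.$$
So $T+3$ is at least a fixed positive multiple of $t$. Moreover $1-1/h\ge2/3\ge\beta$.

Along any sequence of parameters with $t\to\infty$ we have $K/\delta\to\infty$, and hence
$$h^2/t\le9/t+1/\log(K/\delta)\to0.$$
Proposition 6.1 therefore gives $1-\rho^*\le Bt^{-2}$ for $t\ge t_0$, with absolute constants $B$ and $t_0$. For $t<t_0$ we have $1-\rho^*\le1\le t_0^2t^{-2}$. $\square$

7.2. *The exact constant.* We prove Theorem 1.3. Write $\ell=\log\delta^{-1}$, so that $\delta^2/\ell^2\sim(1-\lambda)^2/\log^2(1-\lambda)$.

For any $\xi$ as in Section 6, the choice (12) gives $h\to\infty$, $T\sim\ell/(2\delta)$ and $h^2/T\to0$. Since $\beta<1$, these chains eventually satisfy (A1)–(A4). By Proposition 6.1 and Lemma 3.2,
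$$\limsup_{\lambda\to1}\,(1-\rho^*)\,\ell^2/\delta^2\le8\pi^2v(a).$$

For the converse, take any sequence of chains satisfying (A1)–(A4) with $\delta\to0$ and $1-\rho_V=O(\delta^2/\ell^2)$. We must show that
$$\liminf\,(1-\rho_V)\,\ell^2/\delta^2\ge8\pi^2v(a).$$
Implied constants below may depend on the sequence.

*Step 1: a root and its scale.* Since $\log R_0\asymp\delta$, eventually $1/\rho_V<R_0$. The zeros of $1-b$ are isolated, so Proposition 4.2 forces a solution $z=re^{i\theta}\ne1$ of $b(z)=1$ with $1\le r\le1/\rho_V$. We may take $0\le\theta\le\pi$.

Proposition 4.1(ii) gives $c(r)=O(1/\delta)$. Therefore
$$D:=\sum_{n\ge1}b_nr^n(1-\cos n\theta)=b(r)-1=(r-1)c(r)=O(\delta).$$
Also $D\ge\beta(1-\cos\theta)$, by (A3). These relations and $z\ne1$ imply that $r>1$, $\theta>0$ and $\theta\to0$.

By Theorem 4.2, $1/z\in\Omega_a$. So Theorem 3.1(ii) gives
$$r-1\ge\big(\tfrac12v(a)-o(1)\big)\theta^2. \tag{13}$$
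In particular, $\theta=O(\delta/\ell)$. In the other direction, Theorem 4.1 gives $\theta\ge\kappa(r)/N(r)\sim\delta/\ell$. Writing $T=2\pi/\theta$, we conclude that
$$T\asymp\ell/\delta,\qquad r-1=O(\theta^2).$$

By Proposition 4.1(ii), there is a constant $A\ge1$ such that eventually
$$\sum_{n>AT}nb_nr^n\le\delta.$$
Eventually we also have $r^n\le2$ for $n\le AT$. We next estimate
$$q=\sum_{n>T/4}b_nr^n$$
from both sides.

*Step 2: an upper bound on $q$.* Fix $0<y<1/4$, and let $n_0=\lfloor(1-y)T\rfloor$. Then
$$\sum_{yT\le n\le n_0}b_n\le\frac D{1-\cos2\pi y}=O(\delta).$$
Splitting the sum in Proposition 4.1(iii) at $j=yT$, we obtain
$$\sum_{n>n_0}b_n=c_{n_0}=O\big(\lambda^{(1-2y)T}+\delta\big).$$
Hence
$$q\le2\sum_{n>T/4}b_n+\delta=O\big(\lambda^{(1-2y)T}+\delta\big).$$
In particular, $q\to0$.

*Step 3: a lower bound on $q$.* Let $Z=\sum_{n\le T/4}nb_nr^n$. Eventually $Z\ge b(r)-q\ge1/2$. Moreover
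$$c(r)\le\sum_{n\ge1}nb_nr^n\le Z+ATq+\delta,$$
so $D=O(\theta^2(Z+Tq))$.

We have $\Im b(z)=0$, and $\sin x\ge2x/\pi$ on $[0,\pi/2]$. Using $\sin^2x\le2(1-\cos x)$ and the Cauchy–Schwarz inequality, we get
$$\frac{2\theta}\pi Z\le\sum_{n\le T/4}b_nr^n\sin n\theta\le\sum_{n>T/4}b_nr^n|\sin n\theta|\le\sqrt{2qD}.$$
Thus $Z^2=O(qZ+Tq^2)$. Since $qZ=o(Z^2)$ and $Z\ge1/2$, it follows that $T^{-1/2}=O(q)$.

*Step 4: conclusion.* We have $T^{-1/2}\asymp\sqrt{\delta/\ell}$, which is of larger order than $\delta$. Steps 2 and 3 therefore give
$$\sqrt{\delta/\ell}=O\big(e^{-(1-2y)\delta T}\big).$$
Take logarithms, and then let $y\to0$. This yields $\limsup\delta T/\ell\le1/2$, that is, $\theta\ge(4\pi-o(1))\delta/\ell$. By (13),
$$\rho_V^{-1}-1\ge r-1\ge\big(8\pi^2v(a)-o(1)\big)\delta^2/\ell^2.\qquad\square$$

**8. Relationship to existing results.**

8.1. *Rates and examples.* The general bounds of [7] and [2] were sharpened by Bednorz [3]. The example in [2], Section 3.1, shows that no bound based only on (A1)–(A3) can improve on the cubic order. Jerison [5], Section 1.6, presents that example as a Markov chain. As far as we know, these general bounds were the only ones available in terms of the constants in (A1)–(A4).

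For reversible positive chains, Jerison improved the prefactor while keeping the rate $R_0^{-1}$. Qin and Hobert [8] showed that this rate is nearly optimal. For fixed $K$ and $\varepsilon$, their examples have gaps of order $1-\lambda$, so they do not detect the second term in $\Delta$. The coupling method of Rosenthal [10] needs no reversibility, but it requires $C$ to be large enough for a bivariate drift condition, which (A1)–(A4) do not supply.

Table 1 compares the formulas. Its first row uses the constants of [2], Section 8.1, with $p=2/3$. It shows that for moderate constants the general bound, which uses (A3), can be better than ours. The other rows illustrate weak drift and weak minorization.

TABLE 1. *Approximate values of $1-\rho$*

| $\lambda$ | $K$ | $\varepsilon$ | $\beta$ | General [2] | Positive (Theorem 1.1) | Reversible and positive [2] |
|---|---|---|---|---|---|---|
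| 0.9428 | 1.138 | 1 | 2/3 | $6\times10^{-4}$ | $4\times10^{-4}$ | $6\times10^{-2}$ |
| 0.999 | 2 | $10^{-2}$ | $10^{-2}$ | $4\times10^{-18}$ | $4\times10^{-9}$ | $1.4\times10^{-5}$ |
| 0.9 | 2 | $10^{-4}$ | $10^{-4}$ | $3\times10^{-20}$ | $1.1\times10^{-5}$ | $1.3\times10^{-5}$ |

8.2. *Methods.* The representation (9) and the idea of a nearly periodic loop come from [2]. The constant $R_0$ and the use of fractional powers of $V$ go back to Roberts and Tweedie [9]; see also [5].

The summation by parts in Theorem 4.1 is that of the Eneström–Kakeya theorem. Berenhaut and Lund [4] obtained renewal rates from related hazard rate conditions. Here no such condition is imposed on $\{b_n\}$, and the monotonicity belongs to the auxiliary sequence $w_n$.

The functions $|f|e^{ik\phi}$ in Lemma 3.1 are the classical tool for proving that peripheral eigenvalues are cyclic; see Rota [11]. Majorants whose Fourier coefficients have one sign are standard in extremal problems for positive definite functions. Numerical ranges have also been used to obtain convergence rates for products of projections; see Badea and Seifert [1].

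## APPENDIX

PROOF OF PROPOSITION 4.1. Since $V\ge1$, (A2) forces $C$ to be nonempty. Hence $K\ge1$ and $m_0=\nu(V)\le K/\varepsilon$. Let $p=(\log r)/\delta\in(0,1)$.

(i) Off $C$, Jensen's inequality gives $QU\le(\lambda V)^p=U/r$. On $C$ we have $Q1=1-\varepsilon$ and $QV\le K-\varepsilon$. If $\varepsilon<1$, this gives
$$QU\le(1-\varepsilon)\Big(\frac{K-\varepsilon}{1-\varepsilon}\Big)^p=(1-\varepsilon)r^{\alpha-1}.$$
If $\varepsilon=1$, then $QU=0$ on $C$. Now use $U\ge1$.

(ii) Apply $r^{n-1}Q^{n-1}$ to (i) and sum. This gives $r^nQ^n1\le V$ and
$$G(r,x):=\varepsilon\sum_{n\ge1}r^nQ^{n-1}\mathbb 1_C(x)\le V(x)/\kappa(r).$$
Integration against $\nu$ gives $b(r)\le L$ and, on letting $r\to R_0$, the bound on $c_n$. Since $\varepsilon\mathbb 1_C=1-Q1$, we also get $G(1,x)=1$ and $b(1)=1$.

The measure $\mu=\sum\nu Q^n$ satisfies $\mu P=\mu-\nu+b(1)\nu=\mu$. Conversely, any stationary probability measure $\pi'$ satisfies
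$$\pi'=\pi'Q^n+\varepsilon\pi'(C)\sum_{j<n}\nu Q^j.$$
As $Q^n1\to0$ pointwise, $\pi'$ is a multiple of $\mu$.

(iii) Iterating $QV\le\lambda V+K\mathbb 1_C$ gives
$$Q^nV\le\lambda^nV+K\sum_{j=1}^n\lambda^{n-j}Q^{j-1}\mathbb 1_C.$$
Integration against $\nu$ proves (iii). The same inequality shows that
$$\sum_{n\ge0}r^nQ^nV\le\frac{(1+L)V}{1-r\lambda}.$$
In particular, $m(r)<\infty$.

(iv) More precisely, $QV\le\lambda V+(K-\lambda-\varepsilon m_0)\mathbb 1_C$. Apply $r^n\nu Q^{n-1}$ and sum over $n\ge1$ to get
$$(1-r\lambda)m(r)\le m_0+\Big(\frac{K-\lambda}\varepsilon-m_0\Big)b(r)\le\frac{K-\lambda}\varepsilon\,b(r).$$
For the last inequality in (iv), use $b_n\le\varepsilon c_{n-1}$, which gives $b(r)\le\varepsilon\lambda^{-1}c(r)$. $\square$

PROOF OF PROPOSITION 4.2. For $|g|\le V$ put
$$F(z,x)=\sum_{n\ge0}z^nP^ng(x),\qquad H(z,x)=\sum_{n\ge0}z^nQ^ng(x).$$
The first series converges for $|z|<1$, since $P^nV\le V+K/(1-\lambda)$. Decomposition at the first regeneration gives
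$$P^ng=Q^ng+\varepsilon\sum_{j=1}^n(Q^{j-1}\mathbb 1_C)\,\nu(P^{n-j}g),$$
that is, $F=H+G\,\nu(F)$. Integrating against $\nu$, we obtain
$$\nu(F)=\frac{\nu(H)}{1-b},\qquad F=H+\frac{G\,\nu(H)}{1-b}.$$
These identities use only (A1) and (A2). For $g=\mathbb 1_C$ we have $\varepsilon z\,\nu(H)=b(z)$, and the first identity becomes
$$1+\varepsilon\sum_{n\ge0}z^{n+1}\nu P^n\mathbb 1_C=\frac1{1-b(z)},\qquad|z|<1. \tag{14}$$

Under the hypothesis of the proposition, the second identity extends $F(\cdot,x)$ meromorphically to a neighborhood of $|z|\le r$. Its only possible pole there is $z=1$. By (7), the formula for $\pi$ and $G(1,x)=1$, the principal part is $\pi(g)/(1-z)$. The residue theorem gives
$$P^ng(x)-\pi(g)=\frac1{2\pi i}\oint_{|z|=r}F(z,x)z^{-n-1}\,dz.$$
On this circle, the preceding proof shows that
$$|H|\le\frac{(1+L)V}{1-r\lambda},\qquad|G\,\nu(H)|\le\frac{V\,m(r)}{\kappa(r)}\le\frac{L^2V}{1-r\lambda}.$$
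The stated bound follows. $\square$
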